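# Local Density Drives the Inlier-Memorization Effect: Explicit Training Windows for Deep Autoencoders on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Several unsupervised outlier detectors rely on the *inlier-memorization (IM) effect*: a network trained on contaminated data fits the inliers before the outliers. Kim and Kim recently stated a theorem on this effect for tightly clustered data and a one-hidden-layer autoencoder with a frozen decoder. We show that its hypotheses exclude the outliers it is meant to detect, and we prove the effect in much greater generality. For wide, randomly initialized ReLU autoencoders of any fixed depth, with any subset of layers trained, we bound the loss of each sample from above and below by counting its neighbors. The bounds hold for arbitrary data and need no Jacobian or eigenvalue assumption. If inliers have at least $N$ close neighbors and outliers have at most $m\ll N$, the two groups are perfectly separated from about $1/(\eta N)$ to $1/(2\eta m)$ gradient steps, where $\eta$ is the learning rate. The outliers may even be the majority. For smooth networks of any width on clustered data, we also obtain a window of length inversely proportional to the squared noise level, and show that this order is optimal up to a logarithm.

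## 1 Introduction

Unsupervised outlier detection asks for the anomalous points of an unlabeled sample. Its main difficulty is that the model of normal behavior must be learned from data that already contain the anomalies.

One successful response is to stop training early. Networks tend to fit inliers first, so the loss of a partly trained model is a useful outlier score. This is the *inlier-memorization (IM) effect* [2, 3]. It is usually attributed to inliers lying in denser regions than outliers.

Kim and Kim [1] gave a theoretical treatment of the effect. Their Theorem 3.1 asserts that, on an interval $[T_1,T_2]$ of gradient steps, every well-separated outlier has a larger loss than every inlier. It assumes tight and separated clusters, one hidden layer, a frozen decoder, and a well-conditioned Jacobian. Deep and jointly trained networks are left open. The proof treats each outlier as a small perturbation of a cluster center, and the smallness it needs turns out to be incompatible with being well-separated.

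In this work, we prove the density explanation directly. Random initialization leaves an error at every sample. Many nearby samples remove this error quickly, while distant samples, however numerous, cannot remove it.

Section 2 reviews earlier work. Section 3 states the results, Section 4 gives examples and discusses optimality, and Section 5 concludes. The proofs are in Appendix A. Our contributions are the following.

- ⋄ We prove upper and lower bounds on every per-sample loss of a wide ReLU autoencoder, for arbitrary data, any depth, and frozen or joint training (Theorem 3.1). They give explicit IM windows without a cluster assumption (Corollaries 3.2 and 3.3).
- ⋄ We show that no well-separated outlier exists under the hypotheses of [1] (Proposition 3.4). Keeping only their regularity conditions on the network, we prove an IM theorem for any width, with near-optimal persistence (Theorem 3.5).

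## 2 Related Works

The IM effect was introduced with ODIM [2] and exploited further by ALTBI [3]. The closest result to ours is [1], which adapts the label-noise analysis of [4]. Autoencoders can reconstruct points far from their training data [5], for example in the span of the normal components [6]. Lower bounds on outlier losses are therefore the delicate part of any IM theorem.

Wide networks follow linear dynamics governed by the neural tangent kernel [7, 8]. Finite-width versions appear in [9, 10] and, for two-layer autoencoders, in [11]. Our linearization uses the conditioning and sign-counting arguments of [9, 10], and we claim no novelty for it. Leftover initialization error also underlies random network distillation [12], whose error is identified with an ensemble variance in [13].

Density has been linked to kernel learning before. Basri et al. [14] relate it to convergence time, with proofs for piecewise constant densities on the circle. Pauwels et al. [15] relate it asymptotically to leverage scores. Lederer et al. [16] bound the posterior variance of a Gaussian process from above by a neighbor count, and our upper bound adapts their idea to gradient descent. Our lower bound uses a peaked polynomial, a device familiar from Christoffel functions [17]. The path-length estimate in Lemma A.6 follows [18].

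## 3 A Density-Based Analysis of the Inlier-Memorization Effect

### 3.1 Preliminaries and Problem Setup

**Data Distribution.** The samples $x_1,\dots,x_n\in\mathbb R^p$ are arbitrary fixed points with $0<\|x_i\|\le1$, and $\mathcal O$ indexes the outliers. Put $u_i=x_i/\|x_i\|$ and $w_i=\|x_i\|^2$. Define the local masses

$$N_i(\varepsilon)=\sum_{j:\ \|u_j-u_i\|\le\varepsilon}w_j,\qquad N_i^\pm(\Delta)=\sum_{j:\ \min(\|u_j-u_i\|,\,\|u_j+u_i\|)<\Delta}w_j .$$

For unit vectors these are neighbor counts, which include the sample itself.

Any raw data $y_i$ in the unit ball of $\mathbb R^d$ can be turned into unit vectors of any dimension $p>d$ by

$$x_i=\tfrac12\big(y_i,\ \sqrt{4-\|y_i\|^2},\ 0,\dots,0\big).\tag{1}$$

Then $\frac12\|y_i-y_j\|\le\|x_i-x_j\|\le\|y_i-y_j\|$. All inner products are positive, so antipodal neighbors play no role when $\Delta\le1$.

**Model Setup.** Let $\phi$ be the ReLU. The autoencoder has $D\ge1$ hidden layers of width $H$:

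$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sqrt{2/H}\,\phi(z_l),\qquad F_\theta(x)=p^{-1/2}W_{D+1}h_D .$$

The entries of $\theta=(W_1,\dots,W_{D+1})$ start as independent standard Gaussians. Absorbing the scale factors into the weights gives the usual Kaiming normal initialization.

**Training via Gradient Descent.** Fix $\omega_1,\dots,\omega_{D+1}\ge0$ with sum one. With the convention $\phi'(0)=0$, gradient descent (GD) updates

$$W_l\leftarrow W_l-\eta p\,\omega_l\nabla_{W_l}\mathcal L,\qquad \mathcal L(\theta)=\tfrac12\sum_i\|F_\theta(x_i)-x_i\|^2 .$$

The score of sample $i$ after $\tau$ steps is $E_i(\tau)=\|F_{\theta_\tau}(x_i)-x_i\|^2/\|x_i\|^2$. For unit vectors it is the reconstruction loss. The layer rates enter our bounds only through

$$\Gamma=(1-\omega_1+\omega_1/d_0)^{-1}\in[1,d_0],\qquad d_0=\dim\operatorname{span}\{x_i\}.$$

The architecture of [1] is the case $D=1$, $\omega=(1,0)$. Training all Kaiming-scaled weights with one learning rate is the case $\omega\propto(p,H,\dots,H,2H)$, for which $\Gamma\le2$ when $H\ge p$.

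### 3.2 Theoretical Analysis

In this subsection, all constants are positive and depend only on $D$.

**Theorem 3.1 (IM Effect on Arbitrary Data).** *Let $0<\eta\le1/n$, $T\ge1$, $\zeta\in(0,1]$, and $t=\max(1,\eta nT)$. Suppose that $H\ge(pt/\zeta)^C$. With probability at least $1-3nTe^{-p}$, the following hold for all $i\in[n]$, $1\le\tau\le T$, $\varepsilon\ge0$, and $\Delta\in(0,1]$.*

*(i) Samples in dense regions are memorized early:*

$$E_i(\tau)\le C\,\Gamma\Big(\varepsilon+\frac1{\eta\tau N_i(\varepsilon)}\Big)+\zeta .$$

*(ii) Samples in sparse regions are not: if $\tau\le1/(2\eta N_i^\pm(\Delta))$, then*

$$E_i(\tau)\ge\frac{c\,\Delta^3}{\log^{3/2}(e+\eta n\tau)}-\zeta .$$

The failure probability is small once $p$ exceeds $\log(nT)$ by a constant. Zero padding as in (1) always achieves this and does not change $\Gamma$.

For both corollaries, fix $0<\eta\le1/n$, $1\le m\le n$, and $\Delta\in(0,1]$. Set

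$$\lambda=\frac{\Delta^3}{\log^{3/2}(e+n/m)},\qquad T_2=\Big\lfloor\frac1{2\eta m}\Big\rfloor,$$

and assume $H\ge(pn/(m\lambda))^{C'}$. Their conclusions hold with probability at least $1-3nT_2e^{-p}$.

**Corollary 3.2 (Perfect Separation).** *Suppose that $N_i^\pm(\Delta)\le m$ for every outlier, $N_j(\varepsilon)\ge N$ for every inlier, and $\varepsilon+m/N\le c_1\lambda/\Gamma$. Let $T_1=\lceil C_1\Gamma/(\eta N\lambda)\rceil$. Then $2T_1\le T_2$, and for every $\tau\in[T_1,T_2]$,*

$$\max_{j\notin\mathcal O}E_j(\tau)\le\tfrac38c\lambda<\tfrac78c\lambda\le\min_{i\in\mathcal O}E_i(\tau).$$

If a small fraction of false alarms is acceptable, the inliers need no structure at all.

**Corollary 3.3 (Arbitrary Inliers).** *Embed any points $y_i$ of the unit ball of $\mathbb R^d$ by (1). Suppose that each outlier $y_i$ has at most $m$ samples at distance less than $2\Delta$. For each $\gamma\in(0,1)$ there is $t_1=t_1(D,d,\Delta,\gamma)\ge1$ such that, at every step $t_1/(\eta n)\le\tau\le T_2$, every outlier has a larger loss than all but $\gamma n$ inliers.*

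This window is nonempty whenever $m/n\le1/(4t_1)$. The results describe both aspects of the effect studied in [1].

- ⋄ **(Persistence of the IM Effect)** The density of the inliers sets the start of the window, and the local density of the outliers sets its end. The total outlier rate matters only as one possible bound on $m/n$.
- ⋄ **(Strength of the IM Effect)** The lower bound on outlier losses decays only logarithmically during the window. In Corollary 3.3, the upper bound on inlier losses decays like $(\eta n\tau)^{-1/(d+1)}$, down to the finite-width error.

### 3.3 Clustered Data and Networks of Any Width

We now turn to the data model of [1]. Here $x_i=\tilde x_i+\xi_i+o_i$, where $\tilde x_i$ is one of the centers $\mu_1,\dots,\mu_K$, $\|\xi_i\|\le\varepsilon_c$, and $\|o_i\|\le\varepsilon_o$. The outliers are the samples with $o_i\ne0$. Cluster $k$ has $n_k\ge n_{\min}$ samples, of which a fraction at most $\rho\le1$ are outliers. The least distance between centers is $\delta$. In [1], an outlier is called *well-separated* if $\|o_i\|>\delta+2\varepsilon_c$.

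Let $F_\theta$ now be any model, trained by $\theta_{\tau+1}=\theta_\tau-\eta\nabla\mathcal L(\theta_\tau)$. Write

$$G_\theta(x)=F_\theta(x)-x,\qquad \tilde r(\theta)=\big(\sqrt{n_k/n}\,G_\theta(\mu_k)\big)_{k\le K},\qquad \tilde J=\partial_\theta\tilde r,\qquad r_0=\|\tilde r(\theta_0)\| .$$

**Assumption 3.1 (Local Regularity).** There are $\alpha,M,R>0$ with $R\ge2r_0/\alpha$ such that the following hold on the ball $\mathcal D=\{\|\theta-\theta_0\|\le R\}$.

1. $\|\tilde J(\theta)^\top z\|\ge\alpha\|z\|$ for all $z$.
2. For $x$ among the samples and centers, $G_\theta(x)$ and $\partial_\theta G_\theta(x)$ have norm at most $M$ and are $M$-Lipschitz in each of $\theta$ and $x$.

The Jacobian, radius, and activation conditions of [1, Assumptions A.4–A.6] imply this assumption, with $\alpha=\alpha_c\sqrt{n_{\min}/n}$ and $R=R_{\rm loc}$ in their notation. Their model is $F_W(x)=A\phi(Wx)$ with $|\phi'|\le B_1$. The formal version of their main theorem [1, Theorem A.11] also requires $\delta>2\zeta_T+4(\varepsilon_c+\rho\varepsilon_o)$. By their definition of $\zeta_T$, this implies

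$$\delta>2\|A\|B_1(\|W_0\|_F+R)(\varepsilon_c+\varepsilon_o).\tag{2}$$

**Proposition 3.4 (The Earlier Hypotheses Exclude Well-Separated Outliers).** *For $K\ge2$, Assumption 3.1 and (2) imply $\|o_i\|<\delta/2$ for every $i$.*

Deleting (2) does not suffice, since a sample with large $\|o_i\|$ can coincide with an inlier of a distant cluster. We use a different notion of separation. Let *centered GD* be GD from $\theta_0$ with every $x_i$ replaced by $\tilde x_i$, and let $\theta_*$ be its limit. Define

$$s_i=\|G_{\theta_*}(x_i)\|,\qquad d_i=\|x_i-\tilde x_i\|,\qquad \nu=\varepsilon_c+\rho\varepsilon_o>0,\qquad \sigma=\varepsilon_c+\sqrt\rho\,\varepsilon_o .$$

**Theorem 3.5 (IM Effect at Any Width).**

*(a) Under Assumption 3.1, there are $c,C>0$ depending only on $(\alpha,M,R,n_{\min}/n)$ with the following property. Let $0<\eta n\le c$, $\kappa\in(0,1]$, and $\nu\log(e+1/\nu)\le c\kappa$. Then $\theta_*$ exists. For every $\tau$ between*

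$$T_1=\Big\lceil\frac{4\log_+(r_0/\nu)}{3\alpha^2\eta n}\Big\rceil\qquad\text{and}\qquad T_2=T_1+\Big\lfloor\frac{c\kappa^2}{\eta n\sigma^2}\Big\rfloor,$$

*every inlier has $\|G_{\theta_\tau}(x_j)\|\le C\nu$, and every sample satisfies*

$$\big|\,\|G_{\theta_\tau}(x_i)\|-s_i\big|\le C\nu+\kappa d_i/2 .$$

*Hence each outlier with $s_i\ge\kappa d_i$ and $s_i>4C\nu$ has a larger loss than every inlier.*

*(b) Suppose that the model ends in a bias-free linear layer $A$, trained or frozen. Let its initial entries be i.i.d. centered Gaussians, independent of the other parameters, and let $\eta$ be fixed. Outside an event of probability at most $|\mathcal O|\,2^{-(p-K-1)}$, whenever $\theta_*$ exists,*

$$s_i\ge\tfrac12\operatorname{dist}\big(x_i,\operatorname{span}\{\mu_1,\dots,\mu_K\}\big)\qquad\text{for all }i\in\mathcal O .$$

**Remark 3.1 (Comparison).** The trajectory bound of [1] grows exponentially with time and does not vanish as $\rho\to0$. In Theorem 3.5, the outlier size $\varepsilon_o$ always carries a factor $\rho$ or $\sqrt\rho$. The window grows like $\sigma^{-2}$, and the detection threshold is of order $\nu$ rather than $\delta$.

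## 4 Examples and Optimality

**(i) Clustered data.** Let the raw data follow the cluster model, with every outlier at distance at least $2\Delta$ from every inlier. After the embedding (1), Corollary 3.2 applies with $m=\rho n$, $N=(1-\rho)n_{\min}$, and $\varepsilon=2\varepsilon_c$, provided that

$$2\varepsilon_c+\frac{\rho n}{(1-\rho)n_{\min}}\le\frac{c_1\Delta^3}{\Gamma\log^{3/2}(e+1/\rho)} .$$

For any $\Delta$ and fixed cluster proportions, this holds once $\rho$, and then $\varepsilon_c$, are small enough. There is no condition on $\delta$, and the outliers may lie in the span of the centers.

**(ii) A majority of outliers.** Take $N$ copies of one unit vector and $n-N$ unit outliers, each at distance at least one from all other samples and their negatives. Then $m=\Delta=1$ and $\varepsilon=0$. Under joint training, $N\ge C\log^{3/2}(e+n)$ inliers suffice for perfect separation.

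**(iii) The endpoints in Corollary 3.2.** Take unit vectors, and apply Theorem 3.1 with $\zeta=c\lambda/8$ and a sufficiently long horizon. If an outlier occurs $m$ times, part (i) puts its loss at the inlier level $\frac38c\lambda$ after $C_1\Gamma/(\eta m\lambda)$ steps. If an inlier has $N_j^\pm(\Delta)=N$, part (ii) keeps its loss at the outlier level $\frac78c\lambda$ for $1/(2\eta N)$ steps. So neither endpoint can be improved by more than a factor $O(\Gamma/\lambda)$. For joint training and fixed $\Delta$, this factor is polylogarithmic.

**(iv) Narrow nonlinear networks.** Let $F_W(x)=A\phi(Wx)$, with $A$ Gaussian, $H\ge p$, and linearly independent centers. Suppose that $\phi'$ and $\phi''$ are bounded and $\phi'\ge b>0$. Then

$$\tilde J^\top z=\sum_k\sqrt{n_k/n}\,\operatorname{diag}(\phi'(W\mu_k))A^\top z_k\mu_k^\top .$$

The first condition of Assumption 3.1 therefore holds for every $W$, with $\alpha=b\sqrt{n_{\min}/n}\,\sigma_{\min}(A)\,\sigma_{\min}([\mu_1\cdots\mu_K])$. We may take $R$ as large as needed, and $M$ is then finite uniformly over the unit ball. Thus Theorem 3.5 applies for all small $\nu$, however large $\varepsilon_o/\delta$ is.

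**(v) The persistence in Theorem 3.5.** Let $F_W(x)=Wx$ on $\mathbb R^4$ with $W_0=0$, and take two equal clusters with $\mu_k=e_k/2$. In each, a fraction $\rho$ of the samples is $\mu_k\pm\varepsilon_oe_4$ and the rest is $\mu_k\pm\varepsilon_ce_3$, with balanced signs. Assume $\varepsilon_o\le1/2$, $0<2\varepsilon_c^2\le\rho\varepsilon_o^2$, and $\eta n\le1$. The outliers have $s_i=d_i$, so $\kappa=1$ is allowed.

The second-moment matrix is diagonal. Up to a common additive term, the outlier and inlier losses are

$$\varepsilon_o^2(1-\eta n\rho\varepsilon_o^2)^{2\tau}\qquad\text{and}\qquad\varepsilon_c^2\big(1-\eta n(1-\rho)\varepsilon_c^2\big)^{2\tau}.$$

The ratio of these terms is at most $(\varepsilon_o/\varepsilon_c)^2e^{-\eta n\rho\varepsilon_o^2\tau}$, and $\sigma^2\le3\rho\varepsilon_o^2$. Hence the ranking is reversed for all $\tau>6\log(\varepsilon_o/\varepsilon_c)/(\eta n\sigma^2)$. The order $\sigma^{-2}$ is optimal up to this logarithm.

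## 5 Concluding Remarks

We proved that local density controls when a wide ReLU autoencoder memorizes a sample. This gives the IM effect for arbitrary data, any depth, and joint training. We also obtained a near-optimal window for smooth networks of any width on clustered data.

Some questions remain. The width exponent in Theorem 3.1 is not optimized. We do not know the best relation between $\varepsilon$ and $\Delta$ in Corollary 3.2, where ours is cubic. Adaptive optimizers and the likelihood-based models of [2, 3] are not covered.

## Appendix A. Theoretical Studies

The proof of Theorem 3.1 has three steps. Sections A.1 and A.2 bound the initialization variance that survives in a linear recursion. Section A.3 shows that the network follows this recursion. Section A.4 converts the variance bounds into loss bounds. In these sections, $c,C$ depend only on $D$ and may change between lines. Section A.5 treats the cluster model.

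### A.1 Preliminaries and Technical Setup

For standard Gaussians $Z,Z'$ with correlation $s$, the arc-cosine formulas [19] state that

$$\psi(s):=2\,\mathbb E[\phi(Z)\phi(Z')]=\frac{\sqrt{1-s^2}+s(\pi-\arccos s)}\pi,\qquad \psi'(s)=2\,\mathbb P(Z>0,Z'>0)=1-\frac{\arccos s}\pi .$$

Integrating the series of $\psi''(s)=1/(\pi\sqrt{1-s^2})$ twice gives

$$\psi(s)=\frac1\pi+\frac s2+\sum_{j\ge1}a_js^{2j},\qquad a_j=\frac{\binom{2j-2}{j-1}4^{1-j}}{2\pi j(2j-1)}\ge\frac{j^{-5/2}}{8\pi}.\tag{A.1}$$

Let $\psi_l$ be the $l$-fold iterate of $\psi$, with $\psi_0(s)=s$. Define

$$k_l(s)=\psi_{l-1}(s)\prod_{j=l}^D\psi'(\psi_{j-1}(s)),\qquad k=\sum_{l=1}^{D+1}\omega_lk_l .$$

All these functions have nonnegative Taylor coefficients and equal one at $s=1$. For such a function $q(s)=\sum_jq_js^j$ and $\beta\in\mathbb R^n$, write

$$\|\beta\|_q^2=\sum_{i,i'}\beta_i\beta_{i'}q(\langle u_i,u_{i'}\rangle)=\sum_jq_jM_j(\beta),\qquad M_j(\beta)=\Big\|\sum_i\beta_iu_i^{\otimes j}\Big\|^2 .$$

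**Lemma A.1 (Kernel Properties).** *For unit vectors $u,u'$ and $\beta\in\mathbb R^n$:*

*(i) $1-k(\langle u,u'\rangle)\le C\|u-u'\|$;*

*(ii) $\|\beta\|_{\psi_D}^2\le C\Gamma\|\beta\|_k^2$;*

*(iii) $M_1(\beta)+\sum_{j\ge1}j^{-5/2}M_{2j}(\beta)\le C\|\beta\|_{\psi_D}^2$.*

*Proof.* (i) Let $s=\langle u,u'\rangle$. Since $\psi(1)=1$ and $\psi'\le1$, we have $\psi_j(s)\ge s$ for every $j$. Also, $\psi'$ is increasing. For factors $y_j\in[-1,1]$, one has $1-\prod y_j\le\sum(1-y_j)$. Thus

$$1-k_l(s)\le1-s+\frac D\pi\arccos s\le\Big(1+\frac D2\Big)\|u-u'\| .$$

Now average over $l$.

(ii) Put $v=\psi_{l-1}(s)$ and $\chi=\psi_{D+1-l}$. Then $\psi_D=\chi(v)$ and, by the chain rule, $k_l=v\chi'(v)$. Since $\chi(0)\le1$, we have $\psi_D\le1+k_l$ coefficientwise. Averaging gives

$$\|\beta\|_{\psi_D}^2\le M_0(\beta)+\|\beta\|_k^2 .$$

For $l\ge2$, the constant coefficient of $k_l$ is at least $2^{-D}/\pi$. The same bound holds for the coefficient of $s^2$ in $k_1$. The matrix $\sum_i\beta_iu_iu_i^\top$ has rank at most $d_0$, so comparing its trace with its Frobenius norm gives $M_0\le d_0M_2$. Therefore

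$$\|\beta\|_k^2\ge\frac{2^{-D}}\pi\Big(1-\omega_1+\frac{\omega_1}{d_0}\Big)M_0(\beta),$$

which proves (ii).

(iii) By (A.1), $\psi_{l+1}\ge\psi_l/2$ coefficientwise, and hence $\psi_D\ge2^{1-D}\psi$ coefficientwise. Apply (A.1) again. ∎

### A.2 Gradient Descent Dynamics in the Kernel Model

Factor the matrix $(k(\langle u_i,u_j\rangle))_{i,j}$ as $\Phi^\top\Phi$. The columns $\varphi_i$ of $\Phi$ are unit vectors. Define

$$P=I-\eta\Phi^\top\Phi\operatorname{diag}(w),\qquad \Psi=\Phi\operatorname{diag}(\sqrt w),\qquad B=I-\eta\Psi\Psi^\top .$$

Then $P\Phi^\top=\Phi^\top B$. Since $\|\Psi\|^2\le n\le1/\eta$, we have $0\preceq B\preceq I$. Let $\beta^{i,\tau}$ be the $i$-th row of $P^\tau$, written as a column, and set

$$v_{i,\tau}=\|\beta^{i,\tau}\|_{\psi_D}.$$

These quantities are deterministic.

**Lemma A.2 (Slow Change of Localized Vectors).** *For every $y\in\mathbb R^n$,*

$$|y_i-\langle\beta^{i,\tau},y\rangle|^2\le\eta\tau\sum_jw_jy_j^2 .$$

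*In particular, $\|\beta^{i,\tau}\|_{\ell^1}\le1+\sqrt{\eta n\tau}$.*

*Proof.* Telescoping gives

$$y_i-(P^\tau y)_i=\varphi_i^\top\Big(\eta\sum_{j<\tau}B^j\Psi\Big)\operatorname{diag}(\sqrt w)\,y .$$

The nonzero singular values of the matrix in parentheses are $(1-(1-\eta z)^\tau)/\sqrt z$, where $z$ ranges over the nonzero eigenvalues of $\Psi\Psi^\top$. Each is at most $\min(1,\eta\tau z)/\sqrt z\le\sqrt{\eta\tau}$. For the last claim, take $y$ to be the sign vector of $\beta^{i,\tau}$. ∎

The next proposition connects the dynamics to the geometry of the data.

**Proposition A.3 (Surviving Variance and Local Mass).** *For $\tau\ge1$ and $\varepsilon\ge0$,*

$$v_{i,\tau}^2\le C\Gamma\Big(\varepsilon+\frac1{\eta\tau N_i(\varepsilon)}\Big).$$

*If $\Delta\in(0,1]$ and $\eta\tau N_i^\pm(\Delta)\le1/2$, then $v_{i,\tau}^2\ge c\Delta^3/\log^{3/2}(e+\eta n\tau)$.*

*Proof.* Write $\beta=\beta^{i,\tau}$.

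*Upper bound.* Let $y_j=\sqrt{w_j}/N_i(\varepsilon)$ if $\|u_j-u_i\|\le\varepsilon$, and $y_j=0$ otherwise. Then $\|y\|^2=1/N_i(\varepsilon)$, and $\Psi y$ is a convex combination of the corresponding $\varphi_j$. Lemma A.1(i) gives $\|\varphi_i-\Psi y\|^2\le C\varepsilon$. Moreover,

$$\|B^\tau\Psi\|^2\le\max_{z\ge0}ze^{-2\eta\tau z}\le\frac1{\eta\tau}.$$

Since $\Phi\beta=B^\tau\varphi_i$, we obtain

$$\|\beta\|_k=\|B^\tau\varphi_i\|\le\|\varphi_i-\Psi y\|+\|B^\tau\Psi y\|\le\sqrt{C\varepsilon}+(\eta\tau N_i(\varepsilon))^{-1/2}.$$

Now apply Lemma A.1(ii).

*Lower bound.* Let $\Lambda=\log(e+\eta n\tau)$ and $J=\lceil\Lambda/\Delta^2\rceil\le2\Lambda/\Delta^2$. This time take

$$y_j=\frac1J\sum_{q=J}^{2J-1}\langle u_i,u_j\rangle^{2q}.$$

Then $y_i=1$ and $0\le y_j\le1$. If $j$ is not counted in $N_i^\pm(\Delta)$, then $|\langle u_i,u_j\rangle|\le1-\Delta^2/2$, so $y_j\le e^{-J\Delta^2}\le e^{-\Lambda}$. Thus

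$$\eta\tau\sum_jw_jy_j^2\le\frac12+\frac{\eta n\tau}{(e+\eta n\tau)^2}\le\frac34 .$$

By Lemma A.2, $\langle\beta,y\rangle\ge1-\sqrt{3/4}>1/8$.

On the other hand, $u_i^{\otimes2q}$ is a unit tensor, so $|\sum_j\beta_j\langle u_i,u_j\rangle^{2q}|^2\le M_{2q}(\beta)$. Jensen's inequality and Lemma A.1(iii) now give

$$\frac1{64}\le\frac1J\sum_{q=J}^{2J-1}M_{2q}(\beta)\le CJ^{3/2}v_{i,\tau}^2 .\qquad∎$$

### A.3 From the Kernel Model to Finite Networks

Let $f=\sqrt p\,F$, with coordinates $f_a$. For a given input and coordinate $a$, backpropagation reads

$$b_{D+1}=e_a,\qquad g_l=W_{l+1}^\top b_{l+1},\qquad b_l=\sqrt{2/H}\,S_lg_l,\qquad \nabla_{W_l}f_a=b_lh_{l-1}^\top,$$

where $S_l=\operatorname{diag}(\mathbf 1\{z_l>0\})$.

**Lemma A.4 (Concentration and Stability of Gradients).** *Let $H\ge p$. With probability at least $1-Cn^2p^2e^{-cH^c}$, the following hold for all $i,j,a,a',l$.*

*(i) At initialization,*

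$$\langle\nabla_{W_l}f_a(u_i),\nabla_{W_l}f_{a'}(u_j)\rangle=\mathbf 1_{a=a'}\,k_l(\langle u_i,u_j\rangle)+O(H^{-c}).$$

*In particular, $\langle h_D(u_i),h_D(u_j)\rangle=\psi_D(\langle u_i,u_j\rangle)+O(H^{-c})$.*

*(ii) Throughout $\|\theta-\theta_0\|\le H^{1/8}$, the gradient $\nabla_\theta f_a(u_i)$ is within $O(H^{-c})$ of its initial value.*

*Proof.* Fix $(u_i,a)$ and $(u_j,a')$. Mark the quantities of the second pair with primes, and put $s=\langle u_i,u_j\rangle$. We use $O(D)$ events, each failing with probability at most $Ce^{-cH^c}$, and then take a union bound over the pairs. First, $\|W_l\|\le3\sqrt H$ for every $l$. This gives $\|h_l\|,\|b_l\|\le C$.

*Forward pass.* Given the earlier layers, the coordinate pairs of $(z_l,z_l')$ are i.i.d. centered Gaussians. Their covariance is the Gram matrix of $h_{l-1},h_{l-1}'$. The function $\psi$ is Lipschitz and $\psi'$ is $1/2$-Hölder. Bernstein's inequality and induction on $l$ therefore give $\|h_l\|,\|h_l'\|=1+O(H^{-c})$ and

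$$\langle h_l,h_l'\rangle=\psi_l(s)+O(H^{-c}),\qquad \frac2H\operatorname{tr}(S_lS_l')=\psi'(\psi_{l-1}(s))+O(H^{-c}).$$

By Hoeffding's inequality, at most $CH^{3/4}$ coordinates of $z_l$ have absolute value at most $H^{-1/4}$.

*Backward pass.* For $l<D$, let $Q$ project onto $\operatorname{span}\{h_l,h_l'\}$. Let $V$ be an independent copy of $W_{l+1}$, and put $\tilde W=W_{l+1}(I-Q)+VQ$. This is a standard Gaussian matrix, independent of

$$(W_1,\dots,W_l,\ W_{l+1}Q,\ W_{l+2},\dots,W_{D+1}).$$

These variables determine $S_l,S_l',b_{l+1},b_{l+1}'$. Set $\tilde g=\tilde W^\top b_{l+1}$. Then

$$g_l-\tilde g=Q(W_{l+1}-V)^\top b_{l+1}.$$

The right side is the image of the standard Gaussian vector $g_D$ under a matrix that is independent of $g_D$. That matrix has rank at most two. Its norm is at most $C$ when $V$ and the hidden weight matrices have norm at most $3\sqrt H$. Hence $\|g_l-\tilde g\|\le H^{1/16}$ with the stated probability, and likewise for the primed vectors. For $l=D$, take $\tilde g=g_D$ and condition on the hidden layers.

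In both cases, the coordinate pairs of $(\tilde g,\tilde g')$ are conditionally i.i.d. centered Gaussians, with covariance the Gram matrix of $b_{l+1},b_{l+1}'$. Gaussian tails give $\|g_l\|_\infty\le2H^{1/16}$. Bernstein's inequality gives

$$\langle b_l,b_l'\rangle=\frac2H\tilde g^\top S_lS_l'\tilde g'+O(H^{-c})=\psi'(\psi_{l-1}(s))\langle b_{l+1},b_{l+1}'\rangle+O(H^{-c}).$$

Iterating from $\langle b_{D+1},b_{D+1}'\rangle=\mathbf 1_{a=a'}$ and multiplying by $\langle h_{l-1},h_{l-1}'\rangle$ proves (i).

*Perturbation.* Let hats denote values at a point $\theta$ of the ball in (ii). Then $\|\hat W_l\|\le4\sqrt H$. By induction on $l$,

$$\|\hat z_l-z_l\|\le CH^{1/8},\qquad \|\hat h_l-h_l\|\le CH^{-3/8}.$$

A diagonal entry of $S_l$ can change only if the corresponding coordinate of $z_l$ has absolute value at most $H^{-1/4}$, or moves by at least $H^{-1/4}$. So at most $CH^{3/4}$ entries change, and $\|(\hat S_l-S_l)g_l\|\le CH^{3/8+1/16}$. Also,

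$$\|\hat g_l-g_l\|\le CH^{1/8}+4\sqrt H\,\|\hat b_{l+1}-b_{l+1}\| .$$

It follows that $\|\hat b_l-b_l\|\le CH^{-1/16}+C\|\hat b_{l+1}-b_{l+1}\|$. Since $\hat b_{D+1}=b_{D+1}$, this proves (ii). ∎

Let $\mathbf R_\tau\in\mathbb R^{n\times p}$ have rows $F_{\theta_\tau}(u_i)-u_i$, and let $\|\cdot\|_{2,\infty}$ denote the largest row norm. By positive homogeneity, $E_i(\tau)$ is the squared norm of row $i$, and $\mathcal L(\theta_\tau)=\frac12\sum_iw_iE_i(\tau)$.

**Proposition A.5 (Deviation from the Kernel Path).** *Work on the event of Lemma A.4. Suppose that $\|\mathbf R_0\|_{2,\infty}\le C_0$, where $C_0\ge1$ depends only on $D$. If $p\ge2$ and $H\ge(pt)^C$, then*

$$\|\mathbf R_\tau-P^\tau\mathbf R_0\|_{2,\infty}\le Cpt^2H^{-c}\qquad\text{for all }\tau\le T .$$

*Proof.* We also prove by induction that $\|\mathbf R_\tau\|_{2,\infty}\le3C_0\sqrt t$. Suppose that this holds at all steps $\tau'<\tau$. The update of layer $l$ at such a step is

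$$-\eta\sqrt p\,\omega_l\sum_{j,a}w_j(\mathbf R_{\tau'})_{ja}\nabla_{W_l}f_a(u_j).$$

In the ball of Lemma A.4(ii), the gradients are bounded, so each step has length at most $C\eta np\sqrt t$. The total length is at most $Cpt^{3/2}\le H^{1/8}$. Hence $\theta_0,\dots,\theta_\tau$ lie in that ball.

Each segment between iterates splits into finitely many open intervals on which every preactivation is positive, negative, or identically zero. The chain rule holds on each interval. Integrating along the segment and using Lemma A.4 gives

$$\mathbf R_{\tau'+1}=P\mathbf R_{\tau'}+\mathcal E_{\tau'},\qquad \|\mathcal E_{\tau'}\|_{2,\infty}\le C\eta np\sqrt t\,H^{-c}.$$

By Lemma A.2, each $P^j$ with $j\le T$ increases $\|\cdot\|_{2,\infty}$ by a factor of at most $2\sqrt t$. Summing the propagated errors gives the stated bound. This bound is at most one under the width condition. Thus $\|\mathbf R_\tau\|_{2,\infty}\le2C_0\sqrt t+1$, which closes the induction. ∎

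### A.4 Main Results: IM Effect on Arbitrary Data

**Proof of Theorem 3.1.** We may assume $3nTe^{-p}<1$, so that $p\ge2$ and $n\le e^p$. Under the width condition, the event of Lemma A.4 then fails with probability at most $e^{-p}$.

Fix $i$ and $\tau\le T$, and write $\beta=\beta^{i,\tau}$ and $v=v_{i,\tau}$. Condition on the initial hidden layers. The $i$-th row of $P^\tau\mathbf R_0$ has the form

$$\bar r=\frac{\hat v}{\sqrt p}Z-\sum_j\beta_ju_j,\qquad \hat v=\Big\|\sum_j\beta_jh_D(u_j)\Big\|,\qquad Z\sim N(0,I_p).$$

By Lemma A.1(iii), $\|\sum_j\beta_ju_j\|\le Cv$. Gaussian concentration gives $\mathbb P(\|Z\|>3\sqrt p)\le e^{-2p}$.

For a lower bound, note that $Z$ has density at most $(2\pi)^{-p/2}$, and the unit ball has volume at most $(2\pi e/p)^{p/2}$. So $Z$ falls in any prescribed ball of radius $e^{-3/2}\sqrt p$ with probability at most $e^{-p}$. Outside these two events,

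$$e^{-3/2}\hat v\le\|\bar r\|\le3\hat v+Cv .$$

We use the lower bound for $1\le\tau\le T$ and the upper bound for $0\le\tau\le T$. The total failure probability is at most

$$e^{-p}+nTe^{-p}+n(T+1)e^{-2p}\le3nTe^{-p}.$$

Lemmas A.2 and A.4(i) give $|\hat v^2-v^2|\le CtH^{-c}$. At $\tau=0$, we have $v=1$ and $\hat v\le C$, so $\|\mathbf R_0\|_{2,\infty}\le C_0$ and Proposition A.5 applies. With a large enough exponent in the width condition, we conclude that

$$c\,v_{i,\tau}^2-\zeta\le E_i(\tau)\le C\,v_{i,\tau}^2+\zeta .$$

Proposition A.3 is deterministic, so it gives both claims for all $\varepsilon$ and $\Delta$ at once. ∎

In the next two proofs, $c\le1\le C$ are the constants of Theorem 3.1, which we apply with $T=T_2$ and $\zeta=c\lambda/8$. Its width condition holds because $t\le n/m$.

**Proof of Corollary 3.2.** Take $C_1=8C/c$ and $c_1=1/(8C_1)$. Part (ii) gives every outlier a score of at least $\frac78c\lambda$. For an inlier and $\tau\ge T_1$, each of the three terms in part (i) is at most $c\lambda/8$. Finally, $\eta N\le1$ gives

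$$T_1\le\frac{2C_1\Gamma}{\eta N\lambda}\le\frac{2C_1c_1}{\eta m}=\frac1{4\eta m},$$

so $2T_1\le T_2$. ∎

**Proof of Corollary 3.3.** Let $s=\eta n\tau\ge1$ and $r=s^{-1/(d+1)}$. Partition the unit ball of $\mathbb R^d$ into at most $(3/r)^d$ cells of diameter at most $2r$. The cells with fewer than $\gamma n(r/3)^d$ samples contain at most $\gamma n$ samples in total. For every other sample, part (i) and $\Gamma\le d+1$ give

$$E_j(\tau)\le C(d+1)(2+3^d/\gamma)\,s^{-1/(d+1)}+\zeta .$$

By (1), every outlier has $N_i^\pm(\Delta)\le m$. Its loss is therefore at least $c\Delta^3/\log^{3/2}(e+s)-\zeta$, and $\zeta$ is at most one eighth of the first term. This lower bound exceeds the displayed upper bound for all $s\ge t_1(D,d,\Delta,\gamma)$. ∎

### A.5 Main Results: IM Effect at Any Width

Constants now depend only on $(\alpha,M,R,n_{\min}/n)$. The constants $C$ do not depend on $c\le1$, which is chosen last.

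Put $\bar\eta=\eta n$, $L=\mathcal L/n$, and $\tilde L=\frac12\|\tilde r\|^2$. On $\mathcal D$, the gradients of $L$ and $\tilde L$ are bounded by $M^2$ and are $2M^2$-Lipschitz. Let $\mathcal D'$ be the concentric ball of radius $5R/6$, and assume $\bar\eta M^2\le\min(1/4,R/6)$. A gradient step for either loss from $\mathcal D'$ then stays in $\mathcal D$. It decreases that loss by at least $\frac34\bar\eta$ times the squared gradient norm.

**Lemma A.6 (Centered Dynamics).** *For $\theta\in\mathcal D'$ and $\theta^+=\theta-\bar\eta\nabla\tilde L(\theta)$,*

$$\|\tilde r(\theta^+)\|\le\|\tilde r(\theta)\|-\tfrac34\alpha\|\theta^+-\theta\|\le\big(1-\tfrac34\alpha^2\bar\eta\big)\|\tilde r(\theta)\| .\tag{A.2}$$

*The centered iterates $\tilde\theta_\tau$ stay within $2R/3$ of $\theta_0$. They converge to a point $\theta_*$ with $\tilde r(\theta_*)=0$, and $\|\tilde\theta_\tau-\theta_*\|\le\frac4{3\alpha}\|\tilde r(\tilde\theta_\tau)\|$.*

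*Proof.* We may assume $\tilde r(\theta)\ne0$. The descent bound gives

$$\|\tilde r(\theta^+)\|^2\le\|\tilde r(\theta)\|^2-\tfrac32\bar\eta\|\nabla\tilde L(\theta)\|^2 .$$

Using $\sqrt{x^2-y}\le x-y/(2x)$ and $\|\nabla\tilde L\|\ge\alpha\|\tilde r\|$, we obtain (A.2). Telescoping its first inequality bounds the path length by $4r_0/(3\alpha)\le2R/3$, so (A.2) applies at every step. The remaining claims follow by telescoping from step $\tau$. ∎

**Proof of Proposition 3.4.** Lemma A.6, with any small step size, gives $W_*\in\mathcal D$ such that $F_{W_*}$ fixes every center. This map is Lipschitz with constant $\|A\|B_1(\|W_0\|_F+R)$. It fixes two distinct points, so this constant is at least one. Then (2) gives $\delta>2\varepsilon_o$. ∎

**Proof of Theorem 3.5(a).** We have $\frac1n\sum_id_i\le\nu$, $\frac1n\sum_id_i^2\le\sigma^2$, and $\nu\le\sigma$. In particular, $\|\nabla L-\nabla\tilde L\|\le2M^2\nu$ on $\mathcal D$. As long as the previous iterates lie in $\mathcal D'$, (A.2) yields

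$$\|\tilde r(\theta_\tau)\|\le r_0e^{-3\alpha^2\bar\eta\tau/4}+C\nu .\tag{A.3}$$

*Before $T_1$.* Let $e_\tau=\theta_\tau-\tilde\theta_\tau$, and let $\bar J$ be the average of $\tilde J$ over the segment between these two points. Then

$$\nabla\tilde L(\theta_\tau)-\nabla\tilde L(\tilde\theta_\tau)=\bar J^\top\bar Je_\tau+(\tilde J(\theta_\tau)-\bar J)^\top\tilde r(\theta_\tau)-(\tilde J(\tilde\theta_\tau)-\bar J)^\top\tilde r(\tilde\theta_\tau).$$

Since $\|I-\bar\eta\bar J^\top\bar J\|\le1$, it follows that

$$\|e_{\tau+1}\|\le\Big(1+\bar\eta M\big(\|\tilde r(\theta_\tau)\|+\|\tilde r(\tilde\theta_\tau)\|\big)\Big)\|e_\tau\|+2\bar\eta M^2\nu .$$

Now $\nu\bar\eta T_1\le C\nu\log(e+1/\nu)\le Cc\kappa$. By (A.2) and (A.3), the product of the growth factors up to $T_1$ is therefore at most $C$. Hence $\|e_\tau\|\le Cc\kappa$ for $\tau\le T_1$. For small $c$, this keeps the iterates in $\mathcal D'$ by induction. The choice of $T_1$ and Lemma A.6 then give

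$$\|\theta_{T_1}-\theta_*\|\le Cc\kappa,\qquad L(\theta_{T_1})\le\|\tilde r(\theta_{T_1})\|^2+M^2\sigma^2\le C\sigma^2 .$$

*From $T_1$ to $T_2$.* While the previous iterates lie in $\mathcal D'$, the descent bound for $L$ and the Cauchy–Schwarz inequality give

$$\|\theta_\tau-\theta_{T_1}\|^2\le\tfrac43\bar\eta(\tau-T_1)L(\theta_{T_1})\le Cc\kappa^2 .$$

Choose $c$ so small that these bounds imply $\|\theta_\tau-\theta_*\|\le\min(R/6,\kappa/(2M))$. By induction, the iterates stay in $\mathcal D'$ through step $T_2$.

*Per-sample errors.* In the window, (A.3) gives $\|G_{\theta_\tau}(\mu_k)\|\le C\nu$ for every $k$. An inlier thus has error at most $C\nu+M\varepsilon_c$, which is at most $C\nu$ after enlarging $C$. For any sample, integrate $\partial_\theta G_\theta(x_i)-\partial_\theta G_\theta(\tilde x_i)$ from $\theta_*$ to $\theta_\tau$. Since $G_{\theta_*}(\tilde x_i)=0$,

$$\|G_{\theta_\tau}(x_i)-G_{\theta_*}(x_i)\|\le\|G_{\theta_\tau}(\tilde x_i)\|+Md_i\|\theta_\tau-\theta_*\|\le C\nu+\kappa d_i/2 .$$

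If $s_i\ge\kappa d_i$ and $s_i>4C\nu$, the error of $x_i$ is at least $s_i/2-C\nu>C\nu$. ∎

**Proof of Theorem 3.5(b).** Let $\mathcal S$ be the span of the centers and $q=\dim\mathcal S^\perp\ge p-K$. We may assume $q\ge2$.

Let $U$ be an orthogonal map fixing $\mathcal S$ pointwise. The isometry $A\mapsto UA$ preserves both $\tilde L$ and the law of the initialization, so it commutes with centered GD. Let $Y$ be the projection of $F_{\theta_*}(x_i)$ onto $\mathcal S^\perp$, with $Y=0$ if the limit does not exist. Then the law of $Y$ is rotation invariant in $\mathcal S^\perp$.

Let $x^\perp$ be the projection of $x_i$ onto $\mathcal S^\perp$, so that $s_i\ge\|Y-x^\perp\|$. The claim is immediate if $Y=0$ or $x^\perp=0$. Otherwise $s_i\ge\|x^\perp\|\sin\vartheta$, where $\vartheta$ is the angle between $Y$ and $x^\perp$.

Given $Y\neq0$, the variable $\sin^2\vartheta$ has the $\mathrm{Beta}(\frac{q-1}2,\frac12)$ law. This law stochastically dominates $\mathrm{Beta}(\frac{q-1}2,1)$, because the ratio of their densities is increasing. Hence $\mathbb P(\sin\vartheta<1/2)\le2^{-(q-1)}$. A union bound over $\mathcal O$ completes the proof. ∎
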